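# Greedy Entropy-Rate Clustering: The Worst-Case Ratio to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—Entropy-rate clustering grows a forest greedily so as to maximize the entropy rate of a random walk plus a balancing term. Liu, Tuzel, Ramalingam, and Chellappa proved that the algorithm attains at least $\frac12$ of the optimal gain. We determine how far this guarantee can be improved. Consider simple graphs with $n$ vertices and maximum degree at most $\Delta$, and let $d=\min\{\Delta,\sqrt n\}$. For any number of clusters $K\le n/2$, the worst-case ratio over all edge weights and balancing weights is
$$\frac12+\frac{3/8+o(1)}{\sqrt{\log_2 d}}\qquad(d\to\infty).$$
Thus $\frac12$ is the best constant in general, but it can be raised for large graphs of any fixed maximum degree. We also analyze the automatic balancing weight proposed with the algorithm. At its default setting, for fixed $K$ and unrestricted degree, the worst-case ratio tends to $(K+1)/(K+2)$ as $n\to\infty$.

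**Index Terms**—clustering, entropy rate, greedy algorithm, submodular function, graphic matroid, worst-case analysis

## 1 Introduction

Greedy algorithms are used throughout machine learning and computer vision, often with a guarantee inherited from the general theory of submodular functions. Such a guarantee holds for every function in a large class. It may say little about the one function being optimized.

Entropy-rate clustering, introduced by Liu et al. [1], [2], is a case in point. Its bound of $\frac12$ follows from the theorem of Fisher, Nemhauser, and Wolsey [3]. The usual tight examples for that theorem choose the function and the matroid independently. Here both come from a single weighted graph, so it is not clear whether $\frac12$ can be approached.

We show that it can, and we find the rate of approach with its leading constant. For the ratio to be near $\frac12$, a typical greedy edge must do two kinds of harm. It must use up the gain of a heavy optimal edge, and it must help to close a cycle around a light optimal edge. The entropy function puts these requirements in conflict. If the heavy edge outweighs the greedy edge by a factor $e^{\ell}$, the first requirement fails by a relative amount of order $1/\ell$, and the second by an amount of order $\ell/\log d$. The best compromise has $\ell$ of order $\sqrt{\log d}$.

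### 1.1 Related Work

#### 1.1.1 Greedy guarantees

The closest result is Theorem 1 of [1]. We know of no published tight example or degree-dependent improvement for it. Conforti and Cornuéjols [4] refine the bound of [3] to $1/(1+c)$ for functions of curvature $c$. The entropy-rate objective has curvature $1$ on every graph with a cycle, because a cycle edge added last has zero gain. Rajaraman and Vaze [5] give a further refinement that depends on the gaps between competing gains during a run. Our bound depends only on the size and maximum degree of the graph.

#### 1.1.2 Other algorithms

Continuous greedy [6] and non-oblivious local search [7] achieve $1-1/e$ under any matroid constraint. Our results concern the algorithm of [1] and are not hardness results. They show that its worst case on its own objective is strictly below these guarantees.

#### 1.1.3 Tight analyses in other settings

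Recent work determines the behavior of greedy algorithms for weakly submodular functions [8], degree-bounded forests [9], and tokenization on fixed alphabets [10]. We do not use these results. We do use the matroid exchange argument behind [3], [4], and a classical integral representation of $x\ln x$.

### 1.2 Contributions

- We construct connected graphs on which every greedy run has ratio at most $\frac12+(\frac38+o(1))/\sqrt{\log_2 d}$, for any $K\le n/2$ and any sufficiently small balancing weight.
- We prove a matching guarantee as $d\to\infty$, for every $K$, every nonnegative balancing weight, and every way of breaking ties.
- We find the limiting worst-case ratio under the automatic balancing weight of [1], for fixed $K$ and unrestricted degree.

Section 2 fixes notation. Section 3 gives the construction and Section 4 the matching guarantee. Section 5 treats the automatic weight, and Section 6 concludes.

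## 2 Preliminaries

**Graphs:** A graph $(V,E)$ is simple, has $n$ vertices, has no isolated vertices, and has positive edge weights $w_e$. We write $w(A)$ for the weight of an edge set $A$, $E_v$ for the set of edges at $v$, and $W_v=w(E_v)$. The symbol $\log$ denotes the base-2 logarithm. For a set function $F$, put $F(e\mid A)=F(A+e)-F(A)$.

**Splitting entropy:** Let $\varphi(x)=x\ln x$ and $\psi(x,y)=\varphi(x+y)-\varphi(x)-\varphi(y)$. The function $\psi$ is symmetric, increasing, concave, and homogeneous of degree one. It is subadditive in each argument, and $\sum_i\psi(x_i,y_i)\le\psi(\sum_i x_i,\sum_i y_i)$. We have $\partial_y\psi=\ln(1+x/y)$ and
$$x\ln\frac{x+y}{x}\le\psi(x,y)\le x\ln\frac{e(x+y)}{x},\qquad \min\{x,y\}\le\psi(x,y)\le (x+y)\ln 2. \tag{1}$$
The map $y\mapsto\psi(y,W-y)$ is concave and symmetric about $W/2$, with derivative $\ln((W-y)/y)$.

**Objective function:** In [1], the weight of an unselected edge is moved to loops at its ends. Subtract the objective's value at $\emptyset$, multiply by $(\ln 2)\sum_vW_v$, and absorb this factor into the balancing weight $\lambda\ge0$. The objective becomes $F=f+\lambda B$, where $f=\sum_vf_v$ and
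$$f_v(A)=\varphi(W_v)-\varphi\big(w(E_v\setminus A)\big)-\sum_{e\in A\cap E_v}\varphi(w_e),\qquad B(A)=n-N_A-\frac1n\sum_C|C|\log|C|.$$
Here $C$ ranges over the $N_A$ components of $(V,A)$. For $e\in E_v\setminus A$,
$$f_v(e\mid A)=\psi\big(w_e,\;w(E_v\setminus(A+e))\big). \tag{2}$$
Joining components of sizes $n_1$ and $n_2$ increases $B$ by $1-\psi(n_1,n_2)/(n\ln2)\in[0,1]$. Hence $f_v$ and $B$ are monotone and submodular.

**Greedy algorithm:** The forests with at least $K$ components form a matroid [1]. Let $r$ be its rank. The algorithm repeatedly adds a feasible edge of largest gain, producing $\emptyset=G_0\subset\dots\subset G_r=G$. Its gains satisfy $\gamma_1\ge\dots\ge\gamma_r$, and we write $\gamma(g)$ for the gain of $g\in G$. Let $O$ be an optimal solution with $r$ edges. By [3], $F(O)\le2F(G)$.

**Worst-case ratio:** Let $\rho(n,\Delta,K)$ be the infimum of $F(G)/F(O)$ over graphs with $n$ vertices and maximum degree at most $\Delta$, all weights and $\lambda\ge0$ with $F(O)>0$, and all greedy runs. This is the ratio in Theorem 1 of [1]. Throughout, $d=\min\{\Delta,\sqrt n\}$.

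## 3 Worst-Case Graphs

### 3.1 Graph Construction

Fix $\eta\in(0,\frac14)$ and let $d\to\infty$. Set
$$s=\lfloor d/3\rfloor,\quad L=2\ln s,\quad \ell=\sqrt{(\ln2-2\eta)\ln s},\quad \ell'=L^{3/5},\quad M=e^{\ell},\quad M'=e^{\ell'},$$
$$\omega_1=\frac{\ln2}{\ell},\quad \omega_2=\frac{\ln2-\eta}{\ell'},\quad \Gamma=2\psi(1,M),\quad \tau=\psi(\omega_1,M)+\psi(\omega_1,M').$$
Put $Q=(s-1)s/L^2$, and define $\epsilon$ and $\epsilon'$ by
$$\psi(\epsilon,M)+\psi(\epsilon,Q)=\Gamma-\eta,\qquad \psi(\epsilon',M')+\psi(\epsilon',Q)=\tau-\eta.$$
Since $\ln Q\sim L$, we get from (1) that $\Gamma\sim2\ell$, $\tau=\Theta(L^{1/10})$, $\epsilon\sim2\ell/L$, and $\epsilon'\sim\tau/L$. Consequently,
$$\psi(\epsilon,M)=\ln2-2\eta+o(1),\quad \psi(\omega_2,M)=\Theta(L^{-1/10}),\quad \psi(\epsilon',M')=\Theta(L^{-3/10}). \tag{3}$$
For $0\le y=O(1/\ell)$, we also have $\psi(2+y,M)=\Gamma-2\ln2+y\ell+o(1)$ and $\psi(y,M')=y\ell'+o(1)$.

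Take $s$ *hubs*, joined in a clique with edge weight $s/L^2$. Give each hub $c$ its own path of $s$ vertices, with edge weight $1$. For each vertex $v$ of this path, add new vertices $v',u,u'$ and the following six edges, which form a *unit*.

| Edge | Ends | Weight | Initial gain in $f$ |
|---|---|---|---|
| $o$ | $c,v$ | $\epsilon$ | $\Gamma-\eta+o(1)$ |
| $p$ | $v,v'$ | $M$ | at most $\Gamma-2\eta+o(1)$ |
| $\alpha$ | $v,u$ | $\omega_1$ | $\tau+o(1)$ |
| $\beta$ | $u,v'$ | $\omega_2$ | $\ln2-\eta+o(1)$ |
| $o'$ | $c,u$ | $\epsilon'$ | $\tau-\eta+o(1)$ |
| $p'$ | $u,u'$ | $M'$ | $\tau-\eta+o(1)$ |

This uses $4s^2+s\le n/2$ vertices. Attach the remaining vertices to one hub as a tail path, with weights so small that their initial gains sum to $o(1)$. The graph is connected and has maximum degree at most $3s\le\Delta$.

### 3.2 Behavior of the Greedy Algorithm

**Lemma 1:** For $1\le K\le n/2$ and all sufficiently small $\lambda\ge0$, every greedy run on this graph has
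$$\frac{F(G)}{F(O)}\le\frac12+\frac{3\ln2+\eta+o(1)}{8\ell}.$$

*Proof.* The comparisons below are strict, so by continuity we may take $\lambda=0$. A run for general $K$ is a prefix of a run for $K=1$, so we bound $f(G)$ for $K=1$. Each hub separates its path and units from the rest of the graph. We follow the order of selection within one such part.

All path edges are selected first, since each has gain at least $\Gamma$ while no edge $p$ has been selected. The edges $p$ then have gain $O(1)$. The edges $o$ have gain at least $\epsilon\ln s\sim\ell\gg\tau$, so one of them is selected next. The others become infeasible.

Now consider one unit. The edge $\alpha$ has gain at least $\tau$ and is selected before the other remaining edges. This makes $o'$ infeasible. At this point:

- $\beta$ has gain at least $\psi(\omega_2,M')+\psi(\omega_2,M)=\ln2-\eta+o(1)$;
- $p$ has gain at most $\ln2-2\eta+o(1)$;
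- $p'$ has gain at most $\psi(\omega_2,M')+\psi(\epsilon',M')$.

By (3), $\beta$ is selected, which makes $p$ infeasible. Finally $p'$ is selected, with gain $o(1)$.

The $s-1$ selected clique edges have gain $O(s/L)$ each, and the $s$ selected edges $o$ have gain $O(\ell)$ each. Path edges have gain at most $\Gamma+o(1)$. Therefore
$$f(G)\le s^2\big(\Gamma+\tau+\ln2-\eta+o(1)\big).$$

The edges $o,o',p,p'$ of all units form a forest with at least $n/2$ components. Add them in this order. Except in the $2s$ units at path ends, their gains are at least $\Gamma-\eta$, $\tau-\eta$, $\Gamma-\ln2-o(1)$, and $\tau-\eta-o(1)$. Hence
$$f(O)\ge s^2\big(2\Gamma+2\tau-\ln2-3\eta-o(1)\big).$$
Thus $2f(G)-f(O)\le s^2(3\ln2+\eta+o(1))$, while $f(O)\ge(4-o(1))\ell s^2$. ∎

## 4 Analysis of the Greedy Algorithm

Normalize $F(G)=1$ and define the *deficit* $D=2-F(O)$. The ratio is $1/(2-D)\ge\frac12+\frac D4$. We will show that $D\ge(\frac32-o(1))/\sqrt{\log d}$.

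### 4.1 Decomposition of the Deficit

Call a vertex *touched* if it meets $G$. There are at most $2r$ touched vertices. Let $A_v$ be the last of $G_0,\dots,G_{r-1}$ in which $v$ is isolated, and put $t_v=\gamma_{|A_v|+1}$. Thus $t_v$ is the gain of the first greedy edge at $v$, or $\gamma_r$ if there is none. Every edge $e=uv$ is feasible at $A_v$, so
$$f_v(e)+f_u(e\mid A_v)\le F(e\mid A_v)\le t_v. \tag{4}$$

Call a component *large* if it has more than $\sqrt n$ vertices, and *small* otherwise. The *blocks* of a forest are its small components and the union of its large components, if there are any. For $o\in O$, let $G_o$ be the last of $G_0,\dots,G_{r-1}$ in which the ends of $o$ lie in different blocks. Put $x(o)=F(o\mid G_o)$.

The edge $o$ is feasible at $G_o$, so $x(o)\le\gamma(g)$ for all $g\in G_o$. If $o\in G$, then $x(o)\ge\gamma(o)$. For each end $v$ of $o$ we have $A_v\subseteq G_o$, so (4) and submodularity give
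$$0\le f_v(o)-f_v(o\mid G_o)\le t_v-x(o). \tag{5}$$
Define
$$J_v=f_v(O)-\sum_{o\in O}f_v(o\mid G_o),\qquad D_v=f_v(G)-J_v.$$

For $t\ge0$, let $G^t=\{g\in G:\gamma(g)>t\}$ and $O^t=\{o\in O:x(o)>t\}$. If $t\ge\gamma_r$, every edge of $O^t$ lies within a block of $G^t$, since otherwise $x(o)\le F(o\mid G^t)\le t$. For such $t$, let $\nu_t\ge0$ be the number of components of $O^t$ minus the number of blocks of $G^t$. Set
$$S_0=\sum_{o\in O}(\gamma_r-x(o))_+,\qquad S_1=\int_{\gamma_r}^\infty\nu_t\,dt.$$

**Lemma 2:** As $n\to\infty$,
$$D\ge S_0+S_1+\sum_vD_v+(1-o(1))\lambda r-O(n^{-1/2}).$$

*Proof.* By the definitions,
$$D=\Big(1-\sum_ox(o)\Big)+\sum_vD_v+\lambda\Big(B(G)-B(O)+\sum_oB(o\mid G_o)\Big).$$
The first term is $\int_0^\infty(|G^t|-|O^t|)\,dt$. The range $t<\gamma_r$ contributes $S_0$. For $t\ge\gamma_r$, the integrand is at least $\nu_t$ minus the number of large components of $G^t$. That number is at most $|G^t|/(\sqrt n-1)$, whose integral is $O(n^{-1/2})$.

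In the last term, $B(O)\le r$ and $B(G)\ge r-2r(\log n)/n$. One end of $o$ lies in a small component of $G_o$, so $B(o\mid G_o)=1-o(1)$ by (1). ∎

### 4.2 Inequalities at a Vertex

Let $a_v$, $b_v$, and $z_v$ be the weights of the edges at $v$ in $O$, in $G\setminus O$, and in neither, respectively. Define
$$\kappa_v=\psi(b_v,W_v-b_v),\qquad H_v=\sum_{g\in E_v\cap G\setminus O}w_g\ln\frac{b_v}{w_g},$$
so that $f_v(G\setminus O)=\kappa_v+H_v$. Let $\theta_v\ge0$ be the maximum of $f_v(o\mid G_o)-\psi(w_o,z_v)$ over $o\in E_v\cap O\setminus G$, or $0$ if there is no such edge.

**Lemma 3:** For every vertex $v$:

(a) $D_v\ge\sum_{o\in O}\big[f_v(o\mid G_o)-f_v(o\mid G)\big]\ge0$.

(b) $J_v\le\psi(a_v,W_v-a_v)-\theta_v$ and $D_v\ge H_v+\psi(b_v,z_v)+\theta_v$.

(c) If $o\in E_v\cap O\setminus G$ and $0\le y\le\min\{w_o,b_v\}$, then $\psi(y,W_v-y)\le t_v-x(o)+D_v$.

(d) $J_v\le t_v+D_v$.

*Proof.* We omit the subscript $v$ from $a,b,z,W$.

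(a) Use $f_v(O)\le f_v(G)+\sum_of_v(o\mid G)$.

(b) The function
$$k(y)=\psi(y,W-y)-\psi(y,z)=\varphi(W)-\varphi(W-y)-\varphi(z+y)+\varphi(z)$$
is concave on $[0,a+b]$ and symmetric about $(a+b)/2$. Order $O\cap E_v$ by listing its greedy edges in order of selection, then the others, with an edge attaining $\theta_v$ last if there is one. For each $o$, the set $G_o$ contains no later edge of this list. So $f_v(o\mid G_o)\ge\psi(w_o,z+a_{>o})$, where $a_{>o}$ is the weight of the later edges. For the last edge the surplus is at least $\theta_v$. Summing and telescoping gives
$$J_v\le k(a)-\theta_v=k(b)-\theta_v.$$
Both claims follow, since $k(b)=\kappa_v-\psi(b,z)$ and $f_v(G)\ge\kappa_v+H_v$.

(c) Since $y\le w_o\le a+b-y$, we have $k(y)\le k(w_o)$. Thus
$$\psi(y,W-y)\le k(w_o)+\psi(b,z)\le f_v(o)-f_v(o\mid G_o)+\theta_v+\psi(b,z).$$
Apply (5) and (b).

(d) We use the identity
$$\psi(x,y)=\int_0^\infty(1-e^{-sx})(1-e^{-sy})\,s^{-2}\,ds.$$
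Both sides vanish on the axes and have mixed derivative $1/(x+y)$. Put $y_e=e^{sw_e}-1$. For $T\subseteq E_v$ with $|T|\ge2$, let
$$c_T=\int_0^\infty e^{-sW}\prod_{e\in T}y_e\;s^{-2}\,ds.$$
Expanding (2) shows that $f_v(e\mid A)$ is the sum of $c_T$ over $T\ni e$ with $T\not\subseteq A+e$. Hence $f_v=\sum_Tc_Tq_T$, where $q_T(A)=\min\{|A\cap T|,|T|-1\}$. It follows that $J_v=\sum_Tc_Tj_T$, where
$$j_T=\#\{o\in T\cap O:T-o\subseteq G_o\}-\mathbf 1[T\subseteq O].$$
The count is at most $1$, because $o\in G_{o'}$ and $o'\in G_o$ cannot both hold.

Now $J_v-D_v=\sum_Tc_T(2j_T-q_T(G))$. Terms with $|T|\ge3$ are nonpositive, since $j_T=1$ forces $q_T(G)\ge2$. Let $\chi_e$ be $1$ on $O$, $-1$ on $G\setminus O$, and $0$ elsewhere. For $T=\{e,e'\}$, checking the possible signs gives $2j_T-q_T(G)\le-\chi_e\chi_{e'}$.

We may assume that $G\cup O$ meets $v$. Let $h$ be its heaviest edge at $v$, and let $Y$ be the sum of $y_e$ over its other edges at $v$. Then
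$$-\sum_{\{e,e'\}}\chi_e\chi_{e'}y_ey_{e'}=\tfrac12\Big[\sum_e\chi_e^2y_e^2-\Big(\sum_e\chi_ey_e\Big)^2\Big]\le y_hY.$$
Indeed, the bracket is at most $y_h(y_h+Y)$ if $Y\ge y_h$, and at most $y_h^2+Y^2-(y_h-Y)^2$ otherwise. Integrating gives $J_v-D_v\le\sum_{e\ne h}c_{\{h,e\}}\le f_v(h)\le t_v$. ∎

Part (a) has the consequences
$$x(uv)\le D_u+D_v+\lambda\ \text{ for } uv\in G\cap O,\qquad \sum_{o\in G\cap O}x(o)\le\sum_vD_v+\lambda r. \tag{6}$$

### 4.3 Counting Components

Let $c(t)$ be the number of components of $G^t$ that contain an edge, and put $P=\int_{\gamma_r}^\infty c(t)\,dt$. The forest $G^t$ meets $|G^t|+c(t)$ vertices, so
$$\sum_v(t_v-\gamma_r)+r\gamma_r=1+P. \tag{7}$$
The next lemma charges $P$ to the deficit. Let $Z$ be the set of touched vertices $u$ with $2D_u+\lambda\ge t_u/4$.

**Lemma 4:** $P\le4S_1+2\sum_{u\in Z}D_u+2\lambda r+O(n^{-1/2})$.

*Proof.* Large components contribute $O(n^{-1/2})$. For $g\in G$, let $I_g$ be the set of $t\ge\gamma_r$ for which $g$ is the earliest edge of a small component $C_t$ of $G^t$. If nonempty, $I_g$ is an interval with right endpoint $\gamma=\gamma(g)$. Call $t\in I_g$ *tight* if $O^t$ connects $C_t$, and let $m_g$ be the measure of the other levels in $I_g$. Then $\sum_gm_g\le S_1$. All $v\in C_t$ have $t_v\le\gamma$.

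We claim that at a tight level, some $u\in C_t$ satisfies
$$t\le2(\gamma-t)+2D_u+\lambda. \tag{8}$$
Both $G^t$ and $O^t$ induce spanning trees on $C_t$. If the second tree contains a greedy edge, (6) gives (8). Otherwise the first tree lies in $G\setminus O$, since $G^t\cap O\subseteq O^t$, and the second lies in $O\setminus G$. Let $e=uv$ be the lightest edge in their union, with $D_u\ge D_v$. Each end meets both trees, so Lemma 3(c) applies at each end with $y=w_e$. This gives
$$t<F(e)\le f_u(e)+f_v(e)+\lambda\le2(\gamma-t)+D_u+D_v+\lambda,$$
proving (8).

If $m_g\ge\gamma/4$, or if no level is tight, then $|I_g|\le4m_g$. Otherwise let $t$ increase to the supremum of the tight levels, which is at least $\gamma-m_g$. The trees are eventually constant, so (8) yields a vertex $u$ with $\gamma-3m_g\le2D_u+\lambda$. In particular, $u\in Z$.

The levels $t\ge\gamma-3m_g$ of $I_g$ have measure at most $3m_g$. Each remaining level satisfies $u\in C_t$ and $t<2D_u+\lambda$, and we charge it to the pair $(u,t)$. No pair is charged twice, because $u$ lies in only one component of $G^t$. The total charge is at most $\sum_{u\in Z}(2D_u+\lambda)$. ∎

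### 4.4 Structure of Nearly Tight Instances

Put $\Lambda=2\ln d$ and $\delta=\Lambda^{-1/2}$. To prove the guarantee, it suffices to consider a sequence of instances with
$$d\to\infty,\qquad D=O(\delta). \tag{9}$$
Since $n^{-1/2}=o(\delta)$, Lemmas 2–4 and (6) show that $S_0$, $S_1$, $\sum_vD_v$, $\lambda r$, $P$, and $\sum_{G\cap O}x(o)$ are all $O(\delta)$.

The *mass* of a set of touched vertices is the sum of their values $t_v$. A statement holds for *almost all* vertices if it holds uniformly over the touched vertices after we discard a set of mass $o(1)$. By Markov's inequality, nonnegative quantities with sum $o(1)$ are $o(t_v)$ for almost all $v$.

When $b_v>0$, put $\ell_v=\kappa_v/b_v$. For $g=uv\in G\setminus O$, put $\sigma(g)=w_g(\ell_u+\ell_v)$.

**Lemma 5:** Under (9):

(a) $r\gamma_r=o(1)$.

(b) Over touched vertices, $\sum t_v=1+o(1)$ and $\sum|t_v-\kappa_v|=o(1)$.

(c) $\sum_{g\in G\setminus O}(\sigma(g)-\gamma(g))_+=o(1)$.

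(d) After removing edges of total $\sigma$-value $o(1)$ from $G\setminus O$, the remaining set $G^\circ$ satisfies $b_ub_v\ge(4-o(1))w_g^2$ for all $g=uv\in G^\circ$.

*Proof.* (a) By repeated matroid augmentation, order $O$ so that $o_j$ is feasible at $G_{j-1}$. For $i<r$,
$$F(O)\le F(G_i)+\sum_jF(o_j\mid G_i)\le2F(G_i)+(r-i)\gamma_{i+1}.$$
Let $R_m$ be the sum of the last $m$ gains. Taking $i=r-m$ gives $R_{m-1}-D/2\le(1-2/m)(R_m-D/2)$. We have $r\ge2$, since otherwise $D=1$. Iterating downward from $R_r=1$ gives
$$m\gamma_r\le R_m\le\frac D2+\frac{m(m-1)}{r(r-1)}\qquad(1\le m\le r).$$
With $m=\lfloor r\sqrt\delta\rfloor+1$, this yields $r\gamma_r=O(\sqrt\delta)$.

(b) The first claim follows from (7) and (a). Since $\sum_{G\cap O}\gamma(g)=O(\delta)$, we have $f(G\setminus O)\ge1-O(\delta)$. Since $H_v\le D_v$, we get $\sum\kappa_v\ge1-O(\delta)$. Lemma 3(d) gives $\kappa_v\le f_v(G)\le t_v+2D_v$. The second claim follows.

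(c) Concavity gives $w_g\ell_v\le f_v(g)$, so both $\sigma(g)$ and $\gamma(g)$ are at most $f(g)+\lambda$. Order the edges of $G\setminus O$ at $v$, and let $b_{<g}$ be the weight preceding $g$. Summing
$$f_v(g)\le\psi(w_g,W_v-w_g-b_{<g})+\psi(w_g,b_{<g})$$
gives $\sum_gf_v(g)\le f_v(G\setminus O)+H_v$. Hence $\sum_{G\setminus O}(f(g)+\lambda-\gamma(g))=O(\delta)$.

(d) Since $t_u,t_v\ge\gamma(g)$,
$$\sum_{g=uv\in G\setminus O}\gamma(g)\Big(\frac{w_g}{b_u}+\frac{w_g}{b_v}-1\Big)_+\le\sum|t_v-\kappa_v|+\sum(\sigma(g)-\gamma(g))_+=o(1).$$
Thus $w_g/b_u+w_g/b_v\le1+o(1)$ outside a set of total gain $o(1)$. Apply (c) and the arithmetic–geometric mean inequality. ∎

Call an edge $e$ *dominant* at $v$ if $w_e>W_v/2$. We now show that almost every vertex has a heavy and a light optimal edge, like the path vertices in Section 3.

**Lemma 6:** Under (9), there is a set $U_0$ of touched vertices, disjoint from $Z$ and omitting mass $o(1)$, with the following properties. Each $v\in U_0$ has edges $p=p_v$ and $o=o_v$ in $O\cap E_v$ such that

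(a) $p$ is dominant at both ends, and $\ln\frac{w_p}{W_v-w_p}\ge(1-o(1))\ell_v$;

(b) $o\notin G$, $p\notin G_o$, $x(o)\ge(1-o(1))t_v$, and both ends of $o$ are touched;

(c) $w_o\ge(1-o(1))t_v/\Lambda$.

Moreover, these $2|U_0|$ edges are distinct.

*Proof.* We discard sets of mass $o(1)$ finitely many times. To begin, almost all $v$ have $t_v>0$, $\kappa_v\sim t_v$, and $D_v,\lambda,\gamma_r=o(t_v)$. In particular, they are not in $Z$.

*The heavy edge.* We have
$$\sum_{g=uv\in G\setminus O}w_g\ln\frac{b_ub_v}{w_g^2}=\sum_vH_v=O(\delta),$$
so $w(G^\circ)=O(\delta)$. The vertices with $\ell_v\le\delta^{-1/2}$ therefore have $\sum\kappa_v\le2\delta^{-1/2}w(G^\circ)+o(1)=o(1)$. Discard them. Now $b_v=o(t_v)$. By (1), $\ln(W_v/b_v)\ge\ell_v-1$, so $W_v/t_v\to\infty$.

Let $a'_v$ be the weight of the edges of $O\cap E_v$ that are not dominant at $v$. Since $f_v(O)\ge\sum_{o\in O\cap E_v}w_o\ln(W_v/w_o)\ge a'_v\ln2$, we have $\sum_va'_v\le3$. Over the retained vertices with no dominant edge in $O$,
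$$\sum\kappa_v\le\sum\psi(b_v,z_v)+\psi\Big(\sum b_v,3\Big)=o(1).$$
Discard these vertices, and let $p=p_v$ be the dominant edge at each remaining one.

We have $b_v\le W_v-w_p\le2b_v$. Indeed, failure of the second inequality would give
$$t_v\ge f_v(p)\ge2b_v\ln\frac{W_v}{2b_v}\ge(2-o(1))\kappa_v.$$
This proves the logarithmic bound in (a).

The vertices $v$ for which $p_v$ is not dominant at its other end have $\sum w_{p_v}\le3$. Their mass is $o(1)$ because $w_{p_v}/t_v\to\infty$, and we discard them. Suppose next that $p_u=p_v=p$ for distinct retained vertices, with $A_u\subseteq A_v$. By (4), $\kappa_u+\kappa_v\le f_u(p)+f_v(p)\le t_u$. By Lemma 5(b), we may discard $v$ from every such pair.

*The light edge.* Let $x_v$ be the maximum of $x(o)$ over $O\cap E_v$, or $0$ if this set is empty. By (5), $x_v\le t_v$. If $\max\{x_v,\gamma_r\}\le t<t_v$, then $v$ is isolated in $O^t$ but not in $G^t$. There are at most $2\nu_t$ such vertices. Hence, over touched vertices,
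$$\sum(t_v-x_v)\le2S_1+2r\gamma_r=o(1).$$
So almost all $v$ have an edge $o=o_v\in O\cap E_v$ with $x(o)\sim t_v$. Its other end $u$ is touched, since $t_u\ge x(o)>\gamma_r$.

If $o\in G$ or $p_v\in G_o$, then $v$ meets an edge of $G\cap O$ whose $x$-value is at least $t_v/2$. By (6), we may discard these vertices. This proves (b).

Apply Lemma 3(c) with $y=\min\{w_o,b_v\}$. It gives $\psi(y,W_v-y)=o(t_v)$. Since $\kappa_v\sim t_v$, we conclude that $w_o<b_v$ and $f_v(o)=o(t_v)$. Therefore
$$f_u(o\mid G_o)\ge(1-o(1))t_v. \tag{10}$$
The edge $o$ is not dominant at $v$, so it is none of the edges $p$. Nor can it equal $o_u$ for a retained $u$, since then $x(o)\le f_u(o)+f_v(o)+\lambda=o(t_u+t_v)$. The chosen edges are thus distinct.

*The weight of the light edge.* For a touched vertex $u$ with $E_u\not\subseteq G$, let $h=h_u$ be the heaviest edge of $E_u\setminus G$. Let $Y_u$ be the weight of the other edges of this set. We first show that
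$$\sum_uf_u(h_u\mid G)=o(1). \tag{11}$$
A discarded vertex contributes at most $t_u$. For a retained vertex with $h\ne p_u$, we have $p_u\in G$, so the contribution is at most $2b_u=o(t_u)$. If $h=p_u$, integrating $\partial_y\psi$ bounds the contribution by
$$f_u(h)-b_u\ln\frac{w_h}{W_u-w_h}\le t_u-(1-o(1))\kappa_u=o(t_u).$$
This proves (11).

For $o\in E_u\setminus(G+h)$, concavity gives
$$f_u(o\mid G)-f_u(o\mid G+h)=\psi(w_h,Y_u)-\psi(w_h,Y_u-w_o)\le\frac{w_o}{Y_u}f_u(h\mid G).$$
Including the possible term $o=h$ and using Lemma 3(a), we get
$$\sum_{o\in E_u\cap O\setminus G}\big[f_u(o\mid G_o)-f_u(o\mid G+h)\big]\le D_u+2f_u(h\mid G).$$
The sum over $u$ is $o(1)$. By (10), almost all $v$ thus satisfy $f_u(o\mid G+h)\ge(1-o(1))t_v$, where $o=o_v=uv$. In particular $o\ne h$, and (1) gives
$$w_o\ln(eY_u/w_o)\ge(1-o(1))t_v. \tag{12}$$

Every edge $e=uu'$ counted in $Y_u$ has $w_e\le\psi(w_e,w_h)\le f_u(e\mid G)\le\min\{t_u,t_{u'}\}$, by (4). Hence $Y_u\le\min\{\Delta t_u,\,2+n\gamma_r\}$. Discard $v$ if $t_v<t_u/(\Delta\Lambda)$ or $t_v<1/(n\Lambda)$. This removes mass $O(1/\Lambda)$. Since $t_v\ge\gamma_r$, the remaining vertices have $Y_u/t_v\le3\Lambda d^2=3\Lambda e^\Lambda$.

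With $\xi=w_o/t_v$, inequality (12) now gives $\xi\big(\Lambda+\ln(3e\Lambda/\xi)\big)\ge1-o(1)$. If $\xi\le1/\Lambda$, then $\xi\ln(3e\Lambda/\xi)=o(1)$. This proves (c). ∎

### 4.5 The Worst-Case Ratio

For $v\in U_0$, with $o=o_v$ and $p=p_v$, define
$$X_v=w_o\ln\frac{w_p}{W_v-w_p}.$$
Lemma 6 gives
$$X_v\ge(1-o(1))\,b_v\ell_v^2/\Lambda. \tag{13}$$

**Lemma 7:** Under (9), there is a set $U\subseteq U_0$, omitting mass $o(1)$, such that
$$4D\ge\sum_{v\in U}(6X_v+3H_v)-o(\delta).$$

*Proof.* Call the other end $v'$ of $p_v$ the *mate* of $v$. A vertex has at most one dominant edge, so the mates are distinct and lie outside $U_0$. Since $p\notin G_o$,
$$\theta_v\ge\psi(w_o,z_v+w_p)-\psi(w_o,z_v)\ge w_o\ln\Big(1+\frac{w_p}{z_v+w_o}\Big)\ge X_v.$$
Here we used $\partial_y\psi(w_o,y)\ge w_o/(w_o+y)$. Since $a_v\ge w_p+w_o$ and $p$ is dominant, we also have $\psi(a_v,W_v-a_v)\le f_v(p)-X_v$.

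At the mate, Lemma 3(b) and dominance give $J_{v'}\le f_{v'}(p)$. Moreover $f_v(p\mid A_{v'})\ge\psi(w_p,w_o)\ge X_v$, because $o\notin G$. Lemma 3(b) and (4) now give
$$D_v\ge H_v+X_v,\qquad t_v-J_v\ge2X_v,\qquad t_{v'}-J_{v'}\ge X_v. \tag{14}$$

For each touched $u\notin U_0$, delete from $U_0$ two of the vertices $v$ with $o_v=uv$, or all of them if there are fewer than two. Each has $t_v\le2t_u$, so the deleted mass is $o(1)$. Let $U$ be the remaining set and $U'$ the set of its mates.

Call an edge of $O$ *free* if it is not $o_v$ or $p_v$ for any $v\in U$. Every vertex outside $U\cup U'$ has either at least two free edges or at most one edge of $O$. For a deleted vertex, its own two edges are free. For a vertex outside $U_0\cup U'$, this follows from the deletion rule.

By (7) and the definition of $D_v$,
$$\sum_v(t_v-\gamma_r-J_v)+r\gamma_r=P+\lambda B(G)+\sum_vD_v. \tag{15}$$
We distribute the term $r\gamma_r$ as one credit of $\gamma_r$ per edge of $O$. For $v\in U$, the credits of $o_v$ and $p_v$ go to $v$ and $v'$. Each free edge gives half of its credit to each end. The left side of (15) then has the following contributions.

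- A pair $v,v'$ with $v\in U$ contributes at least $3X_v$, by (14).
- Any other vertex $u$ with two free edges contributes at least $t_u-J_u\ge-D_u$, by Lemma 3(d).
- Any other vertex with exactly one edge $o\in O$ contributes at least $x(o)-\gamma_r$, by (5). These terms total at least $-2S_0$.
- A vertex with no edge of $O$ contributes at least $0$.

Combining this with Lemma 4 and $Z\cap U=\emptyset$, we obtain
$$3\sum_{v\in U}X_v\le2S_0+4S_1+3\lambda r+4\sum_{u\notin U}D_u+\sum_{v\in U}D_v+O(n^{-1/2}).$$
By Lemma 2, the right side is at most $4D-3\sum_{v\in U}D_v+o(\delta)$. The first inequality in (14) completes the proof. ∎

**Theorem 1:** As $d=\min\{\Delta,\sqrt n\}\to\infty$, uniformly for $1\le K\le n/2$,
$$\rho(n,\Delta,K)=\frac12+\frac{3/8+o(1)}{\sqrt{\log d}}.$$
The lower bound holds for all $K<n$.

*Proof.* The upper bound follows from Lemma 1 by letting $\eta\to0$.

For the lower bound, assume (9) and fix $\zeta>0$. Lemmas 2 and 3(b) give $D\ge\sum_uH_u-o(\delta)$. Together with Lemma 7, this yields
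$$(4+\zeta)D\ge6\sum_{v\in U}X_v+3\sum_{v\in U}H_v+\zeta\sum_{u\notin U}H_u-o(\delta). \tag{16}$$
Remove from $G^\circ$ each edge $g$ having an end $u\notin U$ with $w_g>64^{-1/\zeta}b_u$. There are at most $64^{1/\zeta}$ such edges at $u$, each of gain at most $t_u$. By Lemma 5(c), their total $\sigma$-value is $o(1)$.

Every remaining edge contributes at least $(3\ln4-o(1))w_g$ to the two $H$-sums in (16). This follows from Lemma 5(d) if both ends are in $U$, and from the removal rule otherwise.

Let $\sigma_U(g)$ be the sum of $w_g\ell_v$ over the ends $v$ of $g$ that lie in $U$. By (13) and the Cauchy–Schwarz inequality,
$$\sum_{v\in U}X_v\ge(1-o(1))\sum_{g\in G^\circ}\frac{\sigma_U(g)^2}{2\Lambda w_g}.$$
Therefore
$$(4+\zeta)D+o(\delta)\ge(3-o(1))\sum_{g\in G^\circ}\Big(w_g\ln4+\frac{\sigma_U(g)^2}{\Lambda w_g}\Big)\ge(6-o(1))\sqrt{\frac{\ln4}{\Lambda}}\sum_{g\in G^\circ}\sigma_U(g).$$
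The last sum is at least $\sum_{v\in U}\kappa_v-o(1)=1-o(1)$, and $(\ln4)/\Lambda=1/\log d$. Since $\zeta$ is arbitrary, $D\ge(\frac32-o(1))/\sqrt{\log d}$. ∎

The quantity $\rho$ is nonincreasing in $\Delta$. Hence there are absolute constants $c,n_0>0$ such that the greedy ratio is at least $\frac12+c/\sqrt{\log\Delta}$ whenever $n\ge n_0$ and $\Delta\ge2$. This includes large 8-connected image grids.

## 5 The Automatic Balancing Weight

The graphs of Section 3 use a small $\lambda$. Liu et al. also give a rule that computes $\lambda$ from the data and a parameter $\lambda'$ [1, Section 4.2]. In our scaling, the rule is
$$\lambda=\frac{\mu f^*}{1-2/n},\qquad\mu=K\lambda',\qquad f^*=\max_ef(e). \tag{17}$$

**Theorem 2:** Fix $K$ and $\lambda'>0$, and choose $\lambda$ by (17). As $n\to\infty$, the worst-case greedy ratio over $n$-vertex graphs tends to
$$\frac{1+2\mu}{2+2\mu}.$$
The same limit holds over connected planar graphs.

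*Proof.* Undoing the normalization in Lemma 2 gives $(2+o(1))F(G)\ge F(O)+(1-o(1))\lambda r$. Since $F(O)\le r(f^*+\lambda)$, the ratio is at least $\frac12+\frac{\mu}{2+2\mu}-o(1)$.

For the converse, let $s$ be large, and put $M=\exp((\ln s)^{1/3})$ and $\Gamma=2\psi(1,M)$. Take a path of $s$ vertices with unit weights. Give each vertex a pendant edge of weight $M$ and a spoke of weight $\epsilon$ to a common hub, where
$$\psi(\epsilon,M+2)+\psi(\epsilon,(s-1)\epsilon)=\Gamma-1.$$
As $s\to\infty$, we have $\epsilon\ln s\sim\Gamma$ and $\psi(\epsilon,M)\to0$. Path edges have initial gain $\Gamma+o(1)$. Spokes and pendant edges have initial gain at most $\Gamma-1$, because $2\ln2>1$.

Take $\lfloor n/(2s+1)\rfloor$ copies. Link the hubs and leftover vertices in a chain whose weights tend to $0$ as $n\to\infty$. The graph is connected and planar. Let $n\to\infty$ first and then $s\to\infty$.

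While only unit-weight edges have been selected, components have at most $s$ vertices. The balancing gains of feasible edges therefore differ by an amount tending to $0$ as $n\to\infty$. Each unit-weight edge has gain at least $\Gamma$ in $f$, so all of them are selected first. Afterwards, at most one spoke per copy can be added, and each pendant edge adds at most $\psi(\epsilon,M)$ to $f$. Thus $f(G)\le(\frac12+o(1))\Gamma n$.

In one copy, the spokes and pendant edges have value at least $s\epsilon\ln s+(s-2)\psi(2,M)\sim2s\Gamma$. Their union over all copies extends to a feasible forest with $n-K$ edges. Every such forest has $B\sim n$, and $\lambda\sim\mu\Gamma$. The ratio is therefore at most $(\frac12+\mu)/(1+\mu)+o(1)$. ∎

For the value $\lambda'=\frac12$ used in [1], the limit is $(K+1)/(K+2)$. Much of this comes from the cluster-count term in $B$, which is the same for all maximal feasible forests. Indeed, any such forest has ratio at least $\mu/(1+\mu)-o(1)=K/(K+2)-o(1)$. In the example above, the algorithm still obtains asymptotically only half of the attainable entropy rate.

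## 6 Summary

The bound of $\frac12$ for greedy entropy-rate clustering cannot be replaced by a larger constant. For $K\le n/2$ and $d=\min\{\Delta,\sqrt n\}\to\infty$, the largest possible improvement is $(\frac38+o(1))/\sqrt{\log d}$. With the default automatic balancing weight, fixed $K$, and unrestricted degree, the worst-case ratio tends to $(K+1)/(K+2)$.

These results are asymptotic and concern objective values rather than segmentation quality. Our examples need large degrees and widely varying weights. For large 8-connected grids we show that the ratio stays bounded away from $\frac12$, but its value remains open.
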